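# A Sharp Threshold for Two-Sample Testing of Unaligned Inhomogeneous Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when two populations of inhomogeneous random graphs can be compared from polynomially many samples if every graph has been relabelled by its own unknown permutation. The edge probabilities are arbitrary. Under the alternative, the two $n\times n$ probability matrices are at squared distance at least $nt$ after the best relabelling. With aligned vertices, order $\max\{1,1/t\}$ graphs suffice. Without alignment there is a sharp threshold at $t=\log n$. For $t\ge(1+\varepsilon)\log n$, the minimax number of graphs per group is of order $1+n\log n/t^2$. For $t\le(1-\varepsilon)\log n$, it is at least $e^{cn}$, even when both candidate matrices are known. For $t$ below a constant, no number of graphs is enough. The upper bound rests on an inequality for mixtures of product measures, by which relabelling removes at most $\sqrt{\log n!}$ from the distance between two models. The lower bound uses two nearly orthogonal signed graphs with the same subgraph counts up to order $n/\log n$. We also show that the minimax squared error of estimating the matrix from $m$ unaligned graphs is of order $n^2/m+n\log n$ for all $m\le e^{cn}$.

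## 1 Introduction

An inhomogeneous random graph includes each possible edge independently, with a probability of its own. For two samples of such graphs on a common labelled vertex set, the minimax theory of two-sample testing needs no assumption on these probabilities. If the two probability matrices are at squared Euclidean distance at least $nt$, the optimal test uses order $\max\{1,1/t\}$ graphs per group [9, 15].

Dan [10] asked how many graphs are needed when the vertices do not correspond, and which statistics can see a given difference. For an Erdős–Rényi null and a planted two-block alternative, that paper shows that the rate changes from $t^{-1}$ to $t^{-3}$. A second alternative gives $t^{-4}$. These examples suggest a moderate cost, set by the first small subgraph whose expected count changes. They leave open the cost over all edge probabilities, which is the counterpart of the aligned theory.

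We show that this cost has a phase transition from polynomial to exponential, and we locate it exactly.

- **Sample complexity (Theorem 1).** For $t\ge(1+\varepsilon)\log n$, order $1+n\log n/t^2$ graphs per group are necessary and sufficient. For $t\le(1-\varepsilon)\log n$, at least $e^{cn}$ are needed. A bounded number of aligned graphs suffices on both sides of the threshold.
- **One graph above the threshold (Theorem 2).** Two models at distance $d$ have Hellinger affinity at most $\exp(-\frac12(d-\sqrt{\log n!})_+^2)$ after relabelling. This holds for every $n$ and every pair of matrices.
- **Subgraph statistics (Theorem 3, Proposition 1).** We construct a pair of models that needs exponentially many graphs, but only one graph after its signal is increased by an arbitrarily small fixed percentage. The smallest subgraph that sees the difference is the same in both cases.
- **Estimation and identifiability (Corollary 1, Proposition 2).** The order of the minimax estimation error stops improving at $n/\log n$ graphs and stays flat up to $e^{cn}$ graphs. Some matrices at squared distance of order $n$ generate exactly the same unaligned law.

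The scaling $mt^2\asymp n\log n$ is known for detecting and aligning correlated random Gaussian graphs [2, 13, 30]. Our hard instance builds on the construction of Cai, Fürer and Immerman [8] and its robust version [23]. To our knowledge, the minimax rate over all matrices, the affinity inequality, the exponential lower bound and the sharp threshold are new.

## 2 Setup

**Inhomogeneous random graphs.** Let $E$ be the set of unordered pairs in $[n]$, and put
$$N=\binom n2,\qquad h=\log n!=(1-o(1))\,n\log n .$$
We identify symmetric matrices with zero diagonal with vectors in $\mathbb R^E$, so $\|P\|^2=\sum_{e\in E}P_e^2$. For $P\in[0,1]^E$, let $\mathbb B_P$ be the law of a graph $A$ with independent edges $A_e\sim\mathrm{Bern}(P_e)$. For a permutation $\pi$ of $[n]$, write $P^\pi_e=P_{\pi(e)}$. The unaligned law and the unaligned distance are
$$\mathbb U_P=\frac1{n!}\sum_\pi\mathbb B_{P^\pi},\qquad d(P,Q)=\min_\pi\|P-Q^\pi\| .$$
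Block models with prescribed block sizes are laws of this form, and graphon models are mixtures of them.

**Unaligned two-sample testing.** The data are $m$ graphs from $\mathbb U_P$ and $m$ graphs from $\mathbb U_Q$, all independent, with $P$ and $Q$ unknown. We test
$$H_0:\ d(P,Q)=0\qquad\text{against}\qquad H_1:\ d(P,Q)^2\ge nt .$$
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $m^*_{\rm un}$ be the least $m$ for which some test has type I error at most $\alpha$ throughout $H_0$ and type II error at most $\beta$ throughout $H_1$. If there is no such $m$, put $m^*_{\rm un}=\infty$. For the planted partition at density $1/2$, the signal-to-noise ratio of [10] is about $8t$.

**Distances between laws.** We write $d_{\rm TV}$ for total variation and $\mathrm{Aff}(\mu,\nu)=\sum_y\sqrt{\mu(y)\nu(y)}$ for the Hellinger affinity. The best test between two known laws has error sum $1-d_{\rm TV}\le\mathrm{Aff}$.

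## 3 Sample complexity over all edge probabilities

**Theorem 1 (Minimax sample complexity).** *For every $\varepsilon\in(0,1)$ there are $c,C,n_0>0$, depending only on $(\varepsilon,\alpha,\beta)$, such that the following hold for $n\ge n_0$.*

*(i) If $(1+\varepsilon)\log n\le t\le(n-1)/2$, then*
$$c\Big(1+\frac{n\log n}{t^2}\Big)\le m^*_{\rm un}\le C\Big(1+\frac{n\log n}{t^2}\Big).$$

*(ii) If $0<t\le(1-\varepsilon)\log n$, then $m^*_{\rm un}\ge e^{cn}$.*

*(iii) If $0<t\le1/150$, then $m^*_{\rm un}=\infty$.*

The value $(n-1)/2$ is the largest $t$ for which $H_1$ is non-empty. The orders of the sample sizes compare as follows.

| Separation | Aligned | Unaligned |
|---|---|---|
| $t\le1/150$ | $1/t$ | $\infty$ |
| $1/150<t\le(1-\varepsilon)\log n$ | $1$ | at least $e^{cn}$ |
| $(1+\varepsilon)\log n\le t\le\sqrt{n\log n}$ | $1$ | $n\log n/t^2$ |
| $t\ge\sqrt{n\log n}$ | $1$ | $1$ |

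**Corollary 1 (Estimation).** *There is an absolute $c>0$ such that, for large $n$ and $1\le m\le e^{cn}$, estimators based on $m$ graphs from $\mathbb U_P$ satisfy*
$$\inf_{\hat P}\ \sup_{P\in[0,1]^E}\mathbb E\,d(\hat P,P)^2\asymp\frac{n^2}m+n\log n .$$

**Proof idea.** Far above the threshold we use an analysis of variance. We relabel the graphs to minimize their scatter, once within each group and once in the pooled sample. The unknown noise energy does not depend on the labels, so it cancels when the three minima are compared.

Near the threshold this test loses a constant factor in $t$. There we first confine $P$ and $Q$ to a ball of radius $O(\sqrt h)$, and then scan likelihood ratios over a net of that ball. Theorem 2 shows that one of these ratios separates the groups.

For the lower bound in (i), the second moment for $m$ graphs is the $m$-th moment of a polynomial in random signs. Hypercontractivity reduces it to a count of unlabelled graphs. Parts (ii) and (iii) follow from Section 5.

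## 4 One graph above the threshold

**Theorem 2 (Affinity of mixtures).** *Let $\mu$ and $\nu$ be mixtures of the laws $\mathbb B_a$, $a\in\mathcal A$, and $\mathbb B_b$, $b\in\mathcal A'$, respectively. Suppose that $|\mathcal A|,|\mathcal A'|\le K$ and that $\|a-b\|\ge d$ for all $a\in\mathcal A$, $b\in\mathcal A'$. Then*
$$\mathrm{Aff}(\mu,\nu)\le\exp\Big(-\tfrac12\big(d-\sqrt{\log K}\big)_+^2\Big).$$
*In particular, for all $n$, $P$ and $Q$,*
$$\mathrm{Aff}(\mathbb U_P,\mathbb U_Q)\le\exp\Big(-\tfrac12\big(d(P,Q)-\sqrt{\log n!}\big)_+^2\Big).$$

The case $K=1$ is the usual bound for aligned graphs. Summing that bound over pairs of relabellings gives $n!\,e^{-d^2/2}$, which is useful only when $d^2>2h$. Theorem 2 reaches $d^2=h$, and Theorem 3 shows that this is optimal. The general form also covers partial alignment, with $K$ the number of relabellings that remain possible.

**Proof idea.** Draw a graph from the normalized geometric mean of $\mu$ and $\nu$, and reveal its edges in random order. Each mixture explains the graph by a component with entropy at most $\log K$. On average, both components must therefore be close to the same predicted probability of the next edge. If the two components are sampled independently given the revealed edges, their deviations from this prediction are non-negatively correlated. This sign gives the sharp constant.

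## 5 Subgraph statistics and differences below the threshold

**Theorem 3 (A pair with an exponential jump).** *For every $\varepsilon\in(0,1/2]$ there is $c>0$ such that, for all large $n$, there are $S,S'\in\{0,\pm1\}^E$ and $\delta_*\in(0,1/4]$ with the following properties. Put $P_\delta=\frac12+\delta S$ and $Q_\delta=\frac12+\delta S'$.*

*(i) $d(P_{\delta_*},Q_{\delta_*})^2\ge(1-\varepsilon)\,n\log n$.*

*(ii) If $0<\delta\le\delta_*$, then $d_{\rm TV}(\mathbb U_{P_\delta},\mathbb U_{Q_\delta})\le e^{-cn}$.*

*(iii) If $\delta_*/(1-\varepsilon)\le\delta\le\frac12$, then $d_{\rm TV}(\mathbb U_{P_\delta},\mathbb U_{Q_\delta})\ge1-e^{-cn\log n}$.*

**Proof idea.** The signed graphs $S$ and $S'$ are bipartite, and almost all vertices lie on one side. We call these vertices rows. The two graphs differ by a system of parity constraints that is solvable on every small set of rows and far from solvable globally.

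Expand both likelihood ratios over sets of rows. The terms with at most $cn/\log n$ rows cancel exactly. In the other terms, each row carries less than $\log n$ nats of information but can occupy almost $n$ positions. After truncation, each row contributes a factor $n^{-\gamma}$ with $\gamma>0$.

The same construction works at larger separations.

**Proposition 1 (Large differences that small subgraphs miss).** *There are absolute $c,C>0$ such that, for large $n$ and $C\log n\le t\le cn$, some $P,Q$ with $d(P,Q)^2\ge nt$ have both of the following properties. The subgraph induced on any $\lfloor cn/t\rfloor$ vertices has the same law under $\mathbb U_P$ and $\mathbb U_Q$. The full laws satisfy $d_{\rm TV}(\mathbb U_P,\mathbb U_Q)\ge1-e^{-nt/8}$.*

For example, at $t=\sqrt{n\log n}$ the test of Theorem 1 needs a bounded number of graphs. Yet every motif with at most $c\sqrt{n/\log n}$ vertices, with or without cycles, can have the same expected count in the two groups.

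Below a constant separation, even the full law can miss the difference.

**Proposition 2 (Non-identifiability).** *For every $n\ge9$ there are $P,Q$ with $\mathbb U_P=\mathbb U_Q$ and $d(P,Q)^2\ge\lfloor n/9\rfloor/16$.*

## 6 Related work

The aligned minimax problem is treated in [9, 11, 15]. Without alignment, Ghoshdastidar et al. [14] study separation in a chosen network statistic, and Dan [10] gives optimal sample sizes for two explicit alternatives. Josephs, Li and Kolaczyk [17] study the recovery of a network from unlabelled noisy copies.

The closest results to Theorem 1(i) concern random signals. For Gaussian graphs with pairwise correlation $\rho$, the detection threshold is $\rho^2=8\log n/(mn)$. This is due to Wu, Xu and Yu [30] for $m=2$ and to Ameen and Hajek [2] for fixed $m$. Alignment recovery is studied in [29], and for growing $m$ in [13]. Our lower bound in (i) is a Bernoulli analogue with $\rho\asymp t/n$, uniform up to $m\asymp n/\log n$. It uses the expansion over unlabelled graphs familiar from [18]. Our upper bounds hold for every null and every alternative.

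Our model is also a multi-reference alignment problem for the symmetric group. In fixed dimension and high noise, such problems are governed by the first distinguishing moment [1, 24]. Romanov, Bendory and Ordentlich [26] found a high-dimensional transition for a random signal under cyclic shifts. It occurs where the signal-to-noise ratio is twice the logarithm of the group size, and their lower bounds below it are polynomial. Exponential worst-case bounds are known for graph reconstruction when vertices are deleted [19], whereas here every vertex is observed. Block models that agree on all motifs up to a given order appear in [12].

Several proof ideas come from other areas. Revealing random coordinates to control a posterior by its entropy is the pinning method [20, 25]; see also [3]. Random constraint systems built from linear codes are standard in integrality gaps [4, 28], and [23] uses parity systems to obtain locally similar graphs that are far from isomorphic. Permanents arise in second moments of permutation mixtures in [16]. Testing over local nets goes back to Le Cam and Birgé [5].

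## 7 Discussion and limitations

Over unrestricted edge probabilities, the cost of misalignment is decided by comparing the squared distance with the entropy $\log n!$ of the missing labels. The size of the first distinguishing motif does not decide it, since that size is the same for all $\delta>0$ in Theorem 3. Any guarantee with polynomially many graphs below the threshold must use structure, such as the two blocks in [10].

**Limitations.** Our tests search over permutations and are not computationally efficient. The rates are worst-case over all densities and do not give the improvement that a sparsity assumption may allow. The thresholds are asymptotic, and we report no experiments.

## References

1. E. Abbe, J. Pereira, A. Singer. Sample complexity of the Boolean multireference alignment problem. arXiv:1701.07540.
2. T. Ameen, B. Hajek. Sharp detection threshold for correlation among multiple unlabeled Gaussian networks. arXiv:2504.16279.
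3. T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020.
4. A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, Y. Zhou. Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. *SODA*, 2012.
5. L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
6. A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
7. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
8. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
9. S. Chatterjee, D. Saha, S. Dan, B. Bhattacharya. Two-sample tests for inhomogeneous random graphs in $L_r$ norm: optimality and asymptotics. *AISTATS*, 2023.
10. S. Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.
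11. S. Dan. Two-sample testing for inhomogeneous random graphs in non-integral $L_r$ norms. arXiv:2609.33968.
12. S. H. Dharmawan, P. Chin. Bounded-order non-identifiability in latent structure block models. arXiv:2611.23547.
13. B. Even, L. Ganassali. Statistical-computational gap in multiple Gaussian graph alignment. Preprint, 2025.
14. D. Ghoshdastidar, M. Gutzeit, A. Carpentier, U. von Luxburg. Two-sample tests for large random graphs using network statistics. *COLT*, 2017.
15. D. Ghoshdastidar, M. Gutzeit, A. Carpentier, U. von Luxburg. Two-sample hypothesis testing for inhomogeneous random graphs. *Ann. Statist.*, 2020.
16. Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.
17. N. Josephs, W. Li, E. Kolaczyk. Network recovery from unlabeled noisy samples. *Asilomar*, 2021.
18. C. Mao, Y. Wu, J. Xu, S. Yu. Testing network correlation efficiently via counting trees. *Ann. Statist.*, 2024.
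19. A. McGregor, R. Sengupta. Graph reconstruction from noisy random subgraphs. *ISIT*, 2024.
20. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
21. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
22. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
23. R. O'Donnell, J. Wright, C. Wu, Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*, 2014.
24. A. Perry, J. Weed, A. Bandeira, P. Rigollet, A. Singer. The sample complexity of multi-reference alignment. arXiv:1707.00943.
25. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
26. E. Romanov, T. Bendory, O. Ordentlich. Multi-reference alignment in high dimensions: sample complexity and phase transition. arXiv:2007.11482.
27. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
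28. M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. *STOC*, 2009.
29. L. Vassaux, L. Massoulié. The feasibility of multi-graph alignment: a Bayesian approach. Preprint, 2025.
30. Y. Wu, J. Xu, S. Yu. Testing correlation of unlabeled random graphs. arXiv:2008.10097.

## A Proofs

The proofs follow the order of the statements. Sections A.3–A.5 do not use Section A.2.

**Conventions.** Except in A.3 and A.5, $n$ is large. Unnumbered constants $c,C$ may change between occurrences. A statistic that is invariant under relabelling has the same law under $\mathbb U_P$ as under $\mathbb B_{P^\pi}$, for any $\pi$. We use this without comment. For $F\subseteq E$, write $x^F=\prod_{e\in F}x_e$.

### A.1 Preliminaries

We use the inequalities of Hoeffding, McDiarmid and Pinsker [7], and the following standard results.

- *Hanson–Wright* [27]. Let $Z$ have independent centred coordinates bounded by one, and let the matrix $B$ have zero diagonal. Then $|\langle Z,BZ\rangle|\le C(\|B\|_F\sqrt x+\|B\|_{\rm op}x)$ with probability at least $1-2e^{-x}$.
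- *Talagrand's convex concentration* [22]. A convex $L$-Lipschitz function of independent $[0,1]$-valued variables differs from its median by more than $u$ with probability at most $4e^{-u^2/(4L^2)}$.
- *Hypercontractivity* [6, 21]. If $f(S)=\sum_Fc_FS^F$ for uniform signs $S$, and $m\ge2$, then $\mathbb E|f|^m\le\big(\sum_F(m-1)^{|F|}c_F^2\big)^{m/2}$.
- *Fano.* Suppose each fixed guess of a random parameter succeeds with probability at most $p$. Then a guess based on data succeeds with probability at most $(I+\log2)/\log(1/p)$, where $I$ is the mutual information between the parameter and the data.

For $0<\eta<1/2$ and $X\in[\eta,1-\eta]^E$, a direct computation gives
$$\sum_A\frac{\mathbb B_P(A)^2}{\mathbb B_X(A)}=\prod_e\Big(1+\frac{(P_e-X_e)^2}{X_e(1-X_e)}\Big)\le\exp\big(2\|P-X\|^2/\eta\big).\tag{1}$$

### A.2 Theorem 1: sample complexity

For $k\ge2$ and $X=(X^1,\dots,X^k)\in(\mathbb R^E)^k$, define
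$$D(X)=\frac1{k-1}\sum_{\ell<\ell'}\|X^\ell-X^{\ell'}\|^2,\qquad V(X)=\min_{\boldsymbol\pi}D(X^{\boldsymbol\pi}).$$
Here $\boldsymbol\pi=(\pi_1,\dots,\pi_k)$ relabels each component separately.

**Lemma A.1 (Large separations).** *There is an absolute $C_1$ such that, if $nt\ge C_1h$ and $m\ge\max\{2,\,C_1Nh/(nt)^2\}$, some test has both errors at most $12e^{-h}$.*

*Proof.* Consider $k$ independent graphs $A^\ell\sim\mathbb B_{M^\ell}$, and put $Z=A-M$. Write $D(X)=\langle X,\Sigma X\rangle$. The matrix $\Sigma$ is $k/(k-1)$ times an orthogonal projection, so $\|\Sigma X\|^2\le2D(X)$. The matrix $\Sigma-I$ has zero diagonal, operator norm one, and squared Frobenius norm $Nk/(k-1)\le2N$. For each $\boldsymbol\pi$,
$$D(A^{\boldsymbol\pi})=D(M^{\boldsymbol\pi})+\|Z\|^2+2\langle\Sigma M^{\boldsymbol\pi},Z^{\boldsymbol\pi}\rangle+\langle Z^{\boldsymbol\pi},(\Sigma-I)Z^{\boldsymbol\pi}\rangle .$$
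By Hoeffding's inequality, the third term has absolute value at most
$$2\sqrt{xD(M^{\boldsymbol\pi})}\le\tfrac12D(M^{\boldsymbol\pi})+2x,$$
except with probability $2e^{-x}$. Hanson–Wright bounds the last term. Take $x=(k+1)h$ and a union bound over the $e^{kh}$ choices of $\boldsymbol\pi$. With probability at least $1-4e^{-h}$,
$$\big|V(A)-\|Z\|^2-V(M)\big|\le\tfrac12V(M)+C_0\big(\sqrt{Nkh}+kh\big).\tag{2}$$

Let
$$T=V(\text{pooled sample})-V(\text{first group})-V(\text{second group}),$$
and reject when $T>\lambda:=3C_0(\sqrt{2Nmh}+2mh)$. Apply (2) three times. The terms $\|Z\|^2$ cancel, and $V(M)=0$ within each group.

Under $H_0$ the pooled $V(M)$ is also zero, so $T\le\lambda$. Under $H_1$ it is at least $m^2nt/(2m-1)$, so $T\ge mnt/4-\lambda$. This exceeds $\lambda$ if $C_1$ is large. ∎

**Lemma A.2 (Least squares).** *From $m$ graphs with law $\mathbb U_P$ one can compute $\hat P\in[0,1]^E$ such that $d(\hat P,P)^2\le16(N/m+h)$ with probability at least $1-e^{-h}$.*

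*Proof.* Let $\hat M$ be a closest point to $A=(A^1,\dots,A^m)$ in the union of the subspaces
$$L_{\boldsymbol\pi}=\{(X^{\pi_1},\dots,X^{\pi_m}):X\in\mathbb R^E\}.$$
Let $\hat P$ be its first component, which is an average of relabelled graphs.

Condition on the true relabellings. Then $A=M+Z$, where $M$ lies in this union and $Z$ has independent centred coordinates. Optimality gives $\|\hat M-M\|^2\le2\langle Z,\hat M-M\rangle$. Hence $\|\hat M-M\|$ is at most twice the largest norm of a projection of $Z$ onto a space $L_{\boldsymbol\pi}+\mathbb RM$.

The unit sphere of each such space has a $\frac12$-net of size at most $5^{N+1}$. Put $x=(N+1)\log5+(m+1)h$. By Hoeffding's inequality, with probability at least $1-e^{-h}$ every point $v$ of every net satisfies $\langle v,Z\rangle\le\sqrt{x/2}$. On this event,
$$m\,d(\hat P,P)^2\le\|\hat M-M\|^2\le8x\le16(N+mh).\qquad∎$$

**Lemma A.3 (Concentration of the likelihood).** *Let $0<\eta<1/2$ and $\zeta>0$. There is $c>0$ such that, for all $P,X\in[\eta,1-\eta]^E$ with $\|P-X\|\le36\sqrt h$, some number $z$ satisfies*
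$$\mathbb B_P\Big(\Big|\log\frac{\mathbb U_X(A)}{\mathbb B_P(A)}-z\Big|>\zeta h\Big)\le e^{-ch}.$$

*Proof.* The function $\ell_\pi(A)=\log(\mathbb B_{X^\pi}(A)/\mathbb B_P(A))$ is affine in $A$. Its gradient has norm at most $(2/\eta)\|X^\pi-P\|$.

Put $K^2=5+2\cdot36^2/\eta$. Call $\pi$ near if $\|X^\pi-P\|\le K\sqrt h$, and far otherwise. The identity is near. The function $F=\log\sum_{\rm near}e^{\ell_\pi}$ is convex and $(2K\sqrt h/\eta)$-Lipschitz. So it lies within $\zeta h/2$ of its median, except with probability $4e^{-ch}$.

For far $\pi$, Theorem 2 with one component gives $\mathbb Ee^{\ell_\pi/2}\le e^{-K^2h/2}$. Hence
$$\mathbb E\Big(\sum_{\rm far}e^{\ell_\pi}\Big)^{1/2}\le e^{h-K^2h/2}.$$
Also, (1) gives $\mathbb Ee^{-\ell_{\rm id}}\le e^{(K^2-5)h}$. By Markov's inequality, with probability at least $1-2e^{-h}$,
$$\sum_{\rm far}e^{\ell_\pi}\le e^{(4-K^2)h}\le e^{\ell_{\rm id}} .$$
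On this event $F\le h+\log(\mathbb U_X(A)/\mathbb B_P(A))\le F+\log2$. ∎

**Lemma A.4 (Separations near the threshold).** *If $nt\ge(1+\varepsilon)h$, some test with at most $C_\varepsilon N/h$ graphs per group has both errors tending to zero, uniformly in $P$ and $Q$.*

*Proof.* Choose $\eta>0$ with $(1-2\eta)\sqrt{1+\varepsilon}\ge1+3\eta$. Flip each observed edge indicator independently with probability $\eta$. This multiplies distances by $1-2\eta$. We may therefore assume that $P,Q\in[\eta,1-\eta]^E$, and that $d(P,Q)\ge(1+3\eta)\sqrt h$ under $H_1$. Put $\zeta=\eta^2/4$ and $\gamma=\eta^{3/2}/4$.

*First stage.* Apply Lemma A.2 to $\lceil N/h\rceil$ graphs of each group. Except with probability $2e^{-h}$, both estimates have error at most $6\sqrt h$. Condition on such an outcome. Reject if $d(\hat P,\hat Q)>12\sqrt h$, which cannot happen under $H_0$. Otherwise we may relabel $P$ and $Q$ so that both belong to
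$$\mathcal B=\{X\in[\eta,1-\eta]^E:\|X-\hat P\|\le18\sqrt h\}.$$
Let $\mathcal N\subseteq\mathcal B$ be a $\gamma\sqrt h$-net with $|\mathcal N|\le(1+36/\gamma)^N$.

*Second stage.* Take $m'$ fresh graphs from each group. For $X,X'\in\mathcal N$, let $f=\log(\mathbb U_X/\mathbb U_{X'})$. Reject if, for some pair $(X,X')$, at least half of the first group has $f>2\zeta h$ and at least half of the second group has $f<-2\zeta h$.

*Type I error.* Apply Lemma A.3 to $X$ and to $X'$. It shows that $f$ is within $2\zeta h$ of a constant, except with probability $2e^{-ch}$. Hence one of the events $\{f>2\zeta h\}$ and $\{f<-2\zeta h\}$ has probability at most $2e^{-ch}$. The rejection probability is therefore at most
$$|\mathcal N|^2\,2^{m'}(2e^{-ch})^{m'/2}.$$
This tends to zero for $m'=\lceil CN/h\rceil$ with $C=C(\varepsilon)$ large.

*Type II error.* Let $X$ and $X'$ be the net points closest to $P$ and $Q$. Then $d(X,X')\ge(1+\eta)\sqrt h$. By Markov's inequality and Theorem 2,
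$$\mathbb U_X(f\le2\zeta h)\le e^{\zeta h}\,\mathrm{Aff}(\mathbb U_X,\mathbb U_{X'})\le e^{-\eta^2h/4}.$$
This event is invariant under relabelling, so Cauchy–Schwarz and (1) give
$$\mathbb U_P(f\le2\zeta h)^2\le e^{2\gamma^2h/\eta}\,e^{-\eta^2h/4}=e^{-\eta^2h/8}.$$
The same bound holds for $\mathbb U_Q(f\ge-2\zeta h)^2$. A union bound over the $2m'=O(n)$ graphs completes the proof. ∎

**Lemma A.5 (Unlabelled graphs).** *If $0\le x\le\log n/(8e^2n)$, then $\sum_{[F]}x^{|F|}\le C_2x$. The sum is over isomorphism classes of non-empty $F\subseteq E$, and $C_2$ is absolute.*

*Proof.* Let $v_j$ count the classes of connected graphs with $j$ edges and at most $n$ vertices. Such a graph with $i+1$ vertices consists of a spanning tree and $j-i$ further edges. There are at most $4^i$ trees. With $\theta=i/j\in(0,1]$, the number of choices is at most
$$4^i\frac{i^{2(j-i)}}{(j-i)!}\le(4e)^j(\theta i)^{(1-\theta)j}\le\big(4e^2\,\theta\,i^{1-\theta}\big)^j .$$
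Here we used $j^{j-i}/(j-i)!\le e^j$ and $\theta^{-\theta}\le e$.

The quantity $\theta i^{1-\theta}$ is at most $j$. It is also at most $\theta n^{1-\theta}\le n/\log n$. Summing over $i\le j$ gives
$$v_j\le j^2(4e^2)^j(n/\log n)^{j-1},$$
and so $\sum_jv_jx^j\le Cx$. A class is determined by the multiset of its components. Therefore
$$1+\sum_{[F]}x^{|F|}\le\prod_j(1-x^j)^{-v_j}\le e^{2Cx}.\qquad∎$$

**Proof of (i).** For the upper bound, use Lemma A.1 when $t\ge C_1\log n$. Otherwise use Lemma A.4, and note that $N/h\asymp n\log n/t^2$ in that range.

For the lower bound, let $m=\lfloor c_1n\log n/t^2\rfloor$ with $c_1$ small. We may assume $m\ge2$, since otherwise the trivial bound $m^*_{\rm un}\ge1$ is enough. We show that $m$ graphs do not suffice.

Let $Q\equiv\frac12$. For $S\in\{\pm1\}^E$, let $P_S=\frac12+\delta S$ with $N\delta^2=nt$. Then $\delta\le\frac12$, and every pair $(P_S,Q)$ belongs to $H_1$. Put
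$$\rho=4\delta^2\le9t/n,\qquad x=m\rho^2 .$$
Since $t\ge\log n$, we have $x\le81c_1\log n/n$ and $m\rho\le9c_1$.

Let $s_F(S)$ be the average of $S^{F'}$ over the isomorphism class $[F]$ of $F$. With $\omega=2A-1$, the density of $\mathbb U_{P_S}$ with respect to $\mathbb B_{1/2}$ is
$$L_S=\sum_F(2\delta)^{|F|}s_F(S)\,\omega^F .$$
Since $s_F(S')$ is constant on each class,
$$Z(S,S'):=\mathbb E_{1/2}[L_SL_{S'}]=\sum_F\rho^{|F|}s_F(S)s_F(S')=\sum_F\rho^{|F|}s_F(S')\,S^F .$$
Hypercontractivity in $S$ gives
$$\mathbb E_SZ(S,S')^m\le(1+W(S'))^{m/2},\qquad W(S')=\sum_{F\ne\emptyset}x^{|F|}s_F(S')^2 .$$
For uniform $S'$ we have $\mathbb Es_F(S')^2=1/|[F]|$. So $\mathbb EW\le C_2x$ by Lemma A.5.

Fix $\tau\in(0,1)$. The set $\mathcal G=\{W\le C_2x/\tau\}$ has probability at least $1-\tau$. Draw $S$ uniformly from $\mathcal G$, and then $m$ graphs from $\mathbb U_{P_S}$. Since $Z\ge0$, the $\chi^2$ divergence of this mixture from $\mathbb B_{1/2}^{\otimes m}$ satisfies
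$$1+\chi^2=\mathbb E\big[Z(S,S')^m\mid S,S'\in\mathcal G\big]\le\frac1{1-\tau}\exp\Big(\frac{C_2m^2\rho^2}{2\tau}\Big).$$
Choose $\tau$, and then $c_1$, so small that $d_{\rm TV}\le\frac12\sqrt{\chi^2}<1-\alpha-\beta$. The second group has the same law under this alternative and under the null $(Q,Q)$. Hence no test has errors $(\alpha,\beta)$. ∎

**Proof of (ii) and (iii).** We may assume $\varepsilon\le1/2$. Take the pair $(P,Q)$ of Theorem 3 at $\delta=\delta_*$. The laws of the data under $(P,Q)$ and $(Q,Q)$ are within $me^{-cn}$ in total variation. So errors $(\alpha,\beta)$ require $m\ge(1-\alpha-\beta)e^{cn}$, which gives (ii) with a smaller $c$.

Part (iii) follows from Proposition 2, because $\lfloor n/9\rfloor/16\ge n/150$ for $n\ge200$. ∎

**Proof of Corollary 1.** The upper bound follows from Lemma A.2 and $d(\hat P,P)^2\le N$.

For the lower bound of order $n\log n$, use Theorem 3 with $\varepsilon=1/2$. It gives two matrices at squared distance at least $\frac12n\log n$. Their $m$-sample laws are within $1/2$ in total variation if $c$ is small. For one of the two matrices, the estimation error is at least half their distance with probability at least $1/4$.

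For the lower bound of order $N/m$, take $P_S=\frac12+\delta S$ with $S$ uniform on $\{\pm1\}^E$ and $\delta^2=1/(100m)$. The mutual information between $S$ and the data is at most $4mN\delta^2=N/25$. For a fixed $X$, the event $d(X,P_S)^2\le N\delta^2/4$ forces some relabelling of $S$ to agree with the signs of $X-\frac12$ on at least $3N/4$ pairs. This has probability at most $n!\,e^{-N/8}$. By Fano's inequality, every estimator has squared error above $N\delta^2/4$ with probability at least $1/2$. ∎

### A.3 Theorem 2: affinity of mixtures

Assume $\mathrm{Aff}(\mu,\nu)>0$, and let $R=\sqrt{\mu\nu}/\mathrm{Aff}(\mu,\nu)$. The divergences $\kappa=\mathrm{KL}(R\|\mu)$ and $\kappa'=\mathrm{KL}(R\|\nu)$ satisfy
$$\kappa+\kappa'=-2\log\mathrm{Aff}(\mu,\nu).$$
It therefore suffices to prove that $d\le\sqrt{\log K}+\sqrt{\kappa+\kappa'}$.

*Latent components.* Write $\mu=\sum_aw_a\mathbb B_a$. Draw $Y\sim R$, and then draw $a$ with probability $w_a\mathbb B_a(Y)/\mu(Y)$. The law of $(a,Y)$ has divergence $\kappa$ from the law $w_a\mathbb B_a(y)$. The chain rule and $|\mathcal A|\le K$ give
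$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid a)\,\|\,\mathbb B_a\big)\le\kappa,\qquad I(a;Y)\le\log K .\tag{3}$$
Define $b$ from the same $Y$ using $\nu$.

*Revealing coordinates.* Let $e_1,\dots,e_N$ be an independent uniform ordering of $E$, and let $\mathcal F_k=(e_i,Y_{e_i})_{i\le k}$. For $0\le k<N$ and $e=e_{k+1}$, put
$$r_k=\mathbb P(Y_e=1\mid\mathcal F_k,e),\qquad U_k=\mathbb P(Y_e=1\mid\mathcal F_k,e,a)-r_k,\qquad V_k=a_e-r_k-U_k .$$
These are functions of $(\mathcal F_k,e,a)$. Define $U_k'$ and $V_k'$ in the same way from $b$. The term $r_k$ is common to both, so
$$a_e-b_e=(U_k-U_k')+V_k-V_k' .\tag{4}$$
Expand both quantities in (3) by the chain rule along the ordering. Pinsker's inequality for each term gives
$$\sum_k\mathbb EU_k^2\le\tfrac12\log K,\qquad\sum_k\mathbb EV_k^2\le\tfrac12\kappa .\tag{5}$$
The primed variables satisfy the same bounds with $\kappa'$.

*Couplings.* For $0\le k\le N$, define a law $\Gamma_k$ as follows. Draw $Y$ and the ordering. Then draw $a$ and $b$ independently from their conditional laws given $\mathcal F_k$. For $0\le k<N$, put
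$$x_k=\mathbb E_{\Gamma_k}(a_{e_{k+1}}-b_{e_{k+1}})^2,\qquad y_k=\mathbb E_{\Gamma_{k+1}}(a_{e_{k+1}}-b_{e_{k+1}})^2 .$$
Under $\Gamma_k$, the law of $(a,b)$ given the ordering depends only on the set $\{e_1,\dots,e_k\}$. By symmetry,
$$d^2\le\mathbb E_{\Gamma_k}\|a-b\|^2=k\,y_{k-1}+(N-k)\,x_k ,$$
where a term with coefficient zero is omitted. Sum over $k=0,\dots,N$. The coefficients of $y_k$ and $x_k$ are then $k+1$ and $N-k$, which add up to $N+1$. Hence
$$d^2\le\sum_{k=0}^{N-1}\max\{x_k,y_k\}.\tag{6}$$

*The sign of the cross term.* Fix $k$, and let $e=e_{k+1}$. Under both $\Gamma_k$ and $\Gamma_{k+1}$, each of the triples $(\mathcal F_k,e,a)$ and $(\mathcal F_k,e,b)$ keeps its original law. In the original law,
$$\mathbb E[U_k\mid\mathcal F_k,e]=0,\qquad\mathbb E[U_kY_e\mid\mathcal F_k,e]=\mathbb E[U_k^2\mid\mathcal F_k,e]\ge0 .$$
The first identity gives $\mathbb E_{\Gamma_k}U_kU_k'=0$.

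Together, the two identities show that $\mathbb E[U_k\mid\mathcal F_{k+1}]$ is non-negative when $Y_e=1$ and non-positive when $Y_e=0$. The same holds for $U_k'$. Conditional independence then gives $\mathbb E_{\Gamma_{k+1}}U_kU_k'\ge0$.

So (4) yields
$$\sqrt{\max\{x_k,y_k\}}\le\sqrt{\mathbb EU_k^2+\mathbb EU_k'^2}+\sqrt{\mathbb EV_k^2}+\sqrt{\mathbb EV_k'^2}.$$
Combining this with (5), (6) and Minkowski's inequality,
$$d\le\sqrt{\log K}+\sqrt{\kappa/2}+\sqrt{\kappa'/2}\le\sqrt{\log K}+\sqrt{\kappa+\kappa'} .\qquad∎$$

### A.4 Theorem 3 and Proposition 1: the hard pair

**Lemma A.6 (Locally equivalent, nearly orthogonal signed graphs).** *For every $\eta\in(0,1/4]$ there are an integer $r\ge1/\eta$ and constants $c>0$, $C\ge1$ with the following property. For every integer $w$ with $C\log n\le w\le cn$, there are $S,S'\in\{0,\pm1\}^E$ with a common support. This support is a bipartite graph between disjoint sets $\mathcal R$ (rows) and $\mathcal K$ (columns), and:*

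*(a) $|\mathcal R|\ge(1-\eta)n$. Every row has degree $\Delta=2rw$, and every column has degree at most $(r+1)w\log n$.*

*(b) There is a bijection $J\mapsto J'$ of the family $\{J\subseteq\mathcal R:|J|\le cn/w\}$ such that, for each $J$, some permutation $\sigma$ of $[n]$ preserves $\mathcal K$, maps $J$ onto $J'$, and satisfies $S'_{\sigma(u)\sigma(v)}=S_{uv}$ for all $u\in J$, $v\in\mathcal K$.*

*(c) $\langle S,S'^\pi\rangle\le\eta\|S\|^2$ for every permutation $\pi$.*

*Proof.* Put $\theta=\eta/3$. Choose $r=2^g-1$ so large that
$$2/(r+1)\le\theta,\qquad(2r+2)e^{-\theta^2r/2}<1 .$$
Identify $[r]$ with $\mathbb F_2^g\setminus\{0\}$. Let $\mathcal C\subseteq\{\pm1\}^r$ be the Hadamard code, which consists of the $r+1$ vectors $((-1)^{u\cdot a})_{a\in[r]}$ with $u\in\mathbb F_2^g$. It is a group under coordinatewise multiplication, and its elements sum to zero. Any two coordinates take all four sign patterns.

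Let $k=\lfloor n/((r+3)w)\rfloor$. If $c$ is small enough, then $k$ exceeds any prescribed constant, $rkw\ge n/2$, and $(r+1)kw\ge(1-\eta)n$.

*Step 1: an expanding system of tuples.* For each $j\in[k]$, independently choose a uniform tuple $(i_{j1},\dots,i_{jr})$ of distinct elements of $[k]$. With $\ell=\lceil\log k\rceil$, the probability that some element lies in at least $\ell$ tuples is at most $kr^\ell/\ell!$. This tends to zero as $k\to\infty$.

Now reveal the entries of $s\le k/(2r)$ given tuples one by one. Each entry repeats an earlier one with conditional probability at most $2rs/k$. The probability that some $s$ tuples cover at most $(r-\frac32)s$ elements is therefore at most
$$\binom ks2^{rs}(2rs/k)^{3s/2}\le\big(C_r\sqrt{s/k}\big)^s .$$
For small $c_0=c_0(r)$, the sum over $1\le s\le c_0k$ tends to zero. Fix tuples for which neither bad event occurs, and take $c$ so small that $cn/w\le c_0k$.

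*Step 2: local solvability.* Let $b_{ja}$ be arbitrary signs, and let $I\subseteq[k]$ have size $s\le c_0k$. We claim that there are $y\in\{\pm1\}^k$ and $z^j\in\mathcal C$ with
$$b_{ja}\,z^j_a\,y_{i_{ja}}=1\qquad\text{for all }j\in I,\ a\in[r].\tag{7}$$
The case $s=0$ is trivial. For $s\ge1$, the number of elements covered exactly once by the tuples of $I$ exceeds $2(r-\frac32)s-rs=(r-3)s$. So some tuple $j\in I$ shares at most two of its elements with the others.

Solve (7) for $I\setminus\{j\}$ by induction. Choose $z^j$ to fit the shared coordinates, and then set $y$ on the other elements of tuple $j$. This proves the claim.

*Step 3: no approximate global solution.* For uniform signs $b$ and fixed $y,z^1,\dots,z^k$, Hoeffding's inequality shows that
$$\sum_{j,a}b_{ja}\,z^j_a\,y_{i_{ja}}\le\theta rk\tag{8}$$
fails with probability at most $e^{-\theta^2rk/2}$. There are $(2r+2)^k$ choices of $y\in\{\pm1\}^k$ and $z^j\in\mathcal C$. So we can fix $b$ for which (8) holds for all of them.

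The sum is linear in $y$ and affine in each $z^j$. Hence (8) extends to $y\in[-1,1]^k$ and to $z^j$ in the convex hull of $\mathcal C$. This hull contains $0$.

*Step 4: the graphs.* Let
$$\mathcal R=[k]\times[w]\times\mathcal C,\qquad\mathcal K=[k]\times[w]\times\{\pm1\},$$
and leave the remaining vertices isolated. For every $a\in[r]$, join each row $(j,p,z)$ to each column $(i_{ja},q,x)$. Give this pair the label $(j,a,p,q)$ and the values
$$S=\xi_{japq}\,z_a\,x,\qquad S'=\xi_{japq}\,b_{ja}\,z_a\,x .$$
The signs $\xi$ are chosen in Step 5. Property (a) holds by Step 1.

For each $I$ with $|I|\le c_0k$, fix a solution of (7). Let $\sigma_I$ act by
$$(j,p,z)\mapsto(j,p,zz^j)\ \text{ for }j\in I,\qquad(i,q,x)\mapsto(i,q,xy_i),$$
and fix all other vertices. By (7), $S'_{\sigma_I(u)\sigma_I(v)}=S_{uv}$ whenever the first coordinate of the row $u$ lies in $I$.

For $J\subseteq\mathcal R$, let $I(J)$ be its set of first coordinates, and put $J'=\sigma_{I(J)}(J)$. This map permutes the sets with a given size and a given $I(J)$. That proves (b).

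*Step 5: all permutations.* Take the $rkw^2$ signs $\xi$ independent and uniform. Put $M=\|S\|^2=2r(r+1)kw^2$, and fix $\pi$. In the sum $\sum_eS_eS'_{\pi(e)}$, a term has non-zero mean only if $e$ and $\pi(e)$ carry the same label. Among these terms, at most $|\mathcal K|\Delta=2M/(r+1)\le\theta M$ have their row endpoint mapped to a column.

The other such terms are exactly those for which $\pi$ preserves the first two coordinates of both endpoints. Assign to the row $(j,p,z)$ the vector $zz'$ if its image is $(j,p,z')$, and $0$ otherwise. Let $\bar z^j$ be the average of these vectors over $(p,z)$. Similarly, assign to the column $(i,q,x)$ the number $xx'$ if its image is $(i,q,x')$, and $0$ otherwise. Let $\bar y_i$ be the average over $(q,x)$. By (8), these terms sum to
$$2(r+1)w^2\sum_{j,a}b_{ja}\,\bar z^j_a\,\bar y_{i_{ja}}\le\theta M .$$
Hence $\mathbb E_\xi\langle S,S'^\pi\rangle\le2\theta M$.

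Each label is carried by $2(r+1)$ pairs, so changing one sign changes the inner product by at most $8(r+1)$. McDiarmid's inequality gives
$$\mathbb P\big(\langle S,S'^\pi\rangle>3\theta M\big)\le e^{-\theta^2rkw^2/8}\le e^{-\theta^2nw/16}.$$
This is less than $1/n!$ when $w\ge16\theta^{-2}\log n$. A union bound over $\pi$ gives a choice of $\xi$ that satisfies (c). ∎

**Distance and likelihood expansion.** For this pair and $0<\delta\le\frac12$, properties (a) and (c) give
$$d(P_\delta,Q_\delta)^2\ge2(1-\eta)\delta^2\|S\|^2\ge2(1-\eta)^2\delta^2\Delta\,n .\tag{9}$$

In the rest of this subsection, expectations and norms refer to uniform signs $\omega=2A-1$. For a row $u$, put $\omega_{u\cdot}=(\omega_{uv})_{v\in\mathcal K}$ and
$$\lambda_u(x)=\prod_{v\in\mathcal K}(1+2\delta S_{uv}x_v),\qquad x\in\{\pm1\}^{\mathcal K}.$$
The density of $\mathbb U_{P_\delta}$ with respect to $\mathbb B_{1/2}$ is
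$$L=\mathbb E_\pi\prod_{u\in\mathcal R}\lambda_u\big((\omega^\pi)_{u\cdot}\big)=\sum_{J\subseteq\mathcal R}\Psi_J,\qquad\Psi_J=\mathbb E_\pi\prod_{u\in J}\Big(\lambda_u\big((\omega^\pi)_{u\cdot}\big)-1\Big).$$
Define $L'$ and $\Psi'_J$ from $S'$, and let $j_0=cn/w$. Composing the uniform permutation $\pi$ with the permutation in (b) shows that $\Psi_J=\Psi'_{J'}$ for $|J|\le j_0$. Therefore
$$L-L'=\sum_{|J|>j_0}(\Psi_J-\Psi'_J).\tag{10}$$

**Lemma A.7 (Each row gains a power of $n$).** *Suppose $\eta\le1/8$, $w=\lceil C\log n\rceil$ and $2\delta^2\Delta\le(1-3\eta)\log n$. Put $\gamma=\eta^2/7$. Then every $J\subseteq\mathcal R$ satisfies*
$$\|\Psi_J\|_1,\ \|\Psi'_J\|_1\le(5n^{-\gamma})^{|J|}.$$

*Proof.* We use only (a), so it is enough to treat $\Psi_J$.

*Truncation.* Since $\Delta\ge\eta^{-1}\log n$, we have $2\delta^2\le\eta$ and $\delta\le1/4$. Under the law with density $\lambda_u$, the variable $\log\lambda_u$ is a sum of $\Delta$ independent terms with values $\log(1\pm2\delta)$. Each term has range at most $5\delta$ and mean at most $2\delta^2(1+2\delta^2)$. The total mean is thus at most $(1-2\eta)\log n$. Hoeffding's inequality gives
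$$\mathbb E\big[\lambda_u\mathbf 1\{\lambda_u>n^{1-\eta}\}\big]\le\exp\Big(-\frac{2\eta^2\log^2n}{25\delta^2\Delta}\Big)\le n^{-\gamma}.$$
Let $f_u$ and $g_u$ be the centred versions of $\lambda_u\mathbf 1\{\lambda_u\le n^{1-\eta}\}$ and $\lambda_u\mathbf 1\{\lambda_u>n^{1-\eta}\}$. Since $\mathbb E\lambda_u=1$,
$$\lambda_u-1=f_u+g_u,\qquad\mathbb Ef_u^2\le n^{1-\eta},\qquad\mathbb E|g_u|\le2n^{-\gamma}.$$
Regard the $f_u$ as functions of one uniform vector in $\{\pm1\}^{\mathcal K}$. Then $\mathbb Ef_uf_{u'}=0$ unless $u$ and $u'$ have a common neighbour. By (a), for each $u$ there are at most $B=O(\log^3n)$ such rows $u'$.

*Averaging over the positions of the rows.* Let $\phi:J\to\mathcal R$ be a uniform injection, and put
$$\Phi_J(\omega)=\mathbb E_\phi\prod_{u\in J}(f_u+g_u)(\omega_{\phi(u)\cdot}).$$
A uniform permutation remains uniform after composition with a permutation of the rows. So $\Psi_J(\omega)=\mathbb E_\pi\Phi_J(\omega^\pi)$, and $\|\Psi_J\|_1\le\|\Phi_J\|_1$.

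Expand the product over splittings $J=J_1\sqcup J_2$, with sizes $j=j_1+j_2$. Fix $\phi$ on $J_2$. The resulting term is
$$\Theta\cdot\prod_{u\in J_2}g_u(\omega_{\phi(u)\cdot}),$$
where $\Theta$ is the average of $\prod_{u\in J_1}f_u(\omega_{\phi(u)\cdot})$ over the injections $J_1\to\mathcal R\setminus\phi(J_2)$. Distinct rows of $\omega$ are independent, so this term has $L^1$ norm at most $(2n^{-\gamma})^{j_2}\|\Theta\|_2$.

*The second moment.* Put $R=|\mathcal R|\ge n/2$, and write $(R)_j$ for the falling factorial. Since $(R)_j\ge(R/e)^j$, the number of injections in $\Theta$ is
$$\nu=(R)_j/(R)_{j_2}\ge e^{-j}R^{j_1}.$$
Two injections with different images give orthogonal products, because the $f_u$ are centred. Pairs with the same image give a permanent. A permanent is at most the product of the absolute row sums, so
$$\mathbb E\Theta^2=\frac1\nu\operatorname{per}\big(\mathbb Ef_uf_{u'}\big)_{u,u'\in J_1}\le e^j(2Bn^{-\eta})^{j_1}\le e^jn^{-2\gamma j_1}.$$
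Summing over the splittings gives $\|\Phi_J\|_1\le(3\sqrt e\,n^{-\gamma})^j\le(5n^{-\gamma})^j$. ∎

**Proof of Theorem 3.** Apply Lemma A.6 with $\eta=\varepsilon/8$ and $w=\lceil C\log n\rceil$. Define $\delta_*$ by $2\delta_*^2\Delta=(1-3\eta)\log n$. As in Lemma A.7, $\delta_*\le1/4$. Part (i) follows from (9), since $(1-\eta)^2(1-3\eta)\ge1-\varepsilon$.

For (ii), note that $j_0\asymp n/\log n$. By (10) and Lemma A.7,
$$d_{\rm TV}=\tfrac12\|L-L'\|_1\le\sum_{j>j_0}\binom nj(5n^{-\gamma})^j\le\sum_{j>j_0}\Big(\frac{5e\,n^{1-\gamma}}{j_0}\Big)^j\le n^{-\gamma j_0/2}\le e^{-cn}.$$

For (iii), the distance is linear in $\delta$. So (i) gives $d(P_\delta,Q_\delta)^2\ge(1+\varepsilon)h$, and Theorem 2 applies. ∎

**Proof of Proposition 1.** Apply Lemma A.6 with $\eta=1/4$ and $w=\lceil t\rceil$, and take $\delta=1/2$. By (9), $d(P_\delta,Q_\delta)^2\ge nt$.

Every monomial $\omega^F$ in $\Psi_J$ or $\Psi'_J$ touches at least $|J|$ vertices. By (10), $L-L'$ is therefore orthogonal to every function of a subgraph induced on at most $j_0\asymp n/t$ vertices. This gives the first property.

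For $t\ge4\log n$ we have $\sqrt{nt}-\sqrt h\ge\frac12\sqrt{nt}$. Theorem 2 gives the second property. ∎

### A.5 Proposition 2: non-identifiability

Define a gadget on nine vertices $x_i,y_i,z_i$, $i\in\mathbb Z_3$. The pairs
$$x_iy_i,\qquad x_{i+1}y_i,\qquad x_iz_i,\qquad y_iz_i$$
have probability one, and the pair $x_ix_{i+1}$ has probability $p_i$. All other pairs have probability zero. The first gadget uses $(p_0,p_1,p_2)=(\frac14,\frac12,\frac34)$, and the second uses $(\frac14,\frac34,\frac12)$. Let $P$ and $Q$ consist of $\lfloor n/9\rfloor$ disjoint copies of the first and of the second gadget, together with isolated vertices.

*The laws agree.* The rotations of $\mathbb Z_3$ preserve the certain edges. They act transitively on the subsets of each size of the three uncertain edges. So the isomorphism class of a sampled gadget depends only on the number of uncertain edges present. This number has the same law in the two gadgets. An unaligned law is determined by the law of the isomorphism class, so $\mathbb U_P=\mathbb U_Q$.

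*The matrices are far apart.* A relabelling that maps one gadget to the other must preserve the set $\{x_0,x_1,x_2\}$ of endpoints of uncertain edges. In the graph of certain edges, $z_i$ is the unique neighbour of $x_i$ with degree two. The other neighbour of $z_i$ is $y_i$, and the remaining neighbour of $y_i$ is $x_{i+1}$. The relabelling must therefore be a rotation. No rotation maps $(\frac14,\frac12,\frac34)$ to $(\frac14,\frac34,\frac12)$, so the gadgets are not relabellings of each other.

Now fix $\pi$ and one copy of the gadget in $P$. Suppose $P$ and $Q^\pi$ agreed on all pairs inside this copy. Its image would then be connected by certain edges, and so would be a gadget of $Q$. This is impossible. Each copy therefore contains a pair on which $P$ and $Q^\pi$ differ by at least $1/4$. Hence $d(P,Q)^2\ge\lfloor n/9\rfloor/16$. ∎

### A.6 What is not proved

- *The intermediate range.* For $1/150<t\le(1-\varepsilon)\log n$ we prove only $m^*_{\rm un}\ge e^{cn}$. We do not determine where in this range $m^*_{\rm un}$ becomes finite.
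- *The critical window.* We do not determine the sample size when $t/\log n\to1$, or the leading constant in Theorem 1(i).
- *Random latent positions.* The results concern one probability matrix per group. We claim no corresponding rates for graphon models that redraw the latent positions for each graph.
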